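# Normal Estimation in Noisy Point Clouds and the Oscillation of Mean Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the normal at a given point of a hypersurface of bounded curvature in $\mathbb R^{d+1}$. The samples are evenly distributed. The noise is small, independent, centered and of unknown law, with two moments in the direction of that normal and $d+1$ moments across it. We construct an estimator that improves all three terms of the error bound of Mitra, Nguyen and Guibas. Up to a remainder that is exponentially small in a power of the sample size, the curvature is replaced by the oscillation of the mean curvature. The dependence on the failure probability becomes logarithmic, and in their noise model the term quadratic in the noise disappears. For every bound on the oscillation we prove a lower bound under random sampling that matches up to constants and the same remainder. We make no claim about running time.

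*Keywords:* normal estimation; noisy point clouds; mean curvature; minimax bounds; neighborhood size.

## 1. Introduction

A range scanner describes a surface by a cloud of points, each displaced by measurement error. Most uses of such a cloud, from rendering to reconstruction, begin by estimating normals. The standard estimate, due to Hoppe et al. [8], fits a least square plane to the points in a small neighborhood.

Mitra, Nguyen and Guibas [13] analyzed this estimate at a point $O$ of a curve ($d=1$) or a surface ($d=2$). In their model the curvature is at most $\kappa$, the sampling density is $\rho$, and the noise has standard deviation $\sigma$ and is parallel to the normal at $O$. For a radius $r$ with $\kappa r$ and $\sigma/r$ small, they bound the angular error, with probability $1-\epsilon$, by a constant times

$$\kappa r+\frac{\sigma}{\sqrt{\epsilon\rho r^{d+2}}}+\frac{\sigma^2}{r^2}.\tag{1}$$

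However dense the cloud is, this bound stays at least of order $(\kappa\sigma)^{2/3}$.

We ask how much of (1) is forced by the data. Suppose that the model holds on a disk of radius $R\le 1/(100\kappa)$, and allow the noise a tangential part of size $\tau\le\sigma$. Put $L=1+\log(1/\epsilon)$. For $C_0(\sigma+(L/\rho)^{1/d})\le r\le R/8$, Theorem 1 gives an estimator whose error, with probability $1-\epsilon$, is at most a constant times

$$h_r\,r+\sigma\sqrt{\frac{L}{\rho r^{d+2}}}+\frac{\sigma\tau}{r^2}+\kappa r\eta,\qquad \eta=\exp\!\big(-c(\rho R^d/L)^{1/(2d)}\big).\tag{2}$$

Here $h_r\le2\kappa$ measures how much the *mean* curvature varies near $O$. No smoothness beyond bounded curvature is assumed.

The model of [13] is the case $\tau=0$, in which the third term vanishes. The error for very dense clouds then drops from order $(\kappa\sigma)^{2/3}$ to order $\kappa\sigma$. On spheres, cylinders, minimal surfaces and all other surfaces of constant mean curvature, the first term vanishes too, and the error is of order $\rho^{-1/2}$ at a fixed small noise level.

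Theorem 2 selects $r$ from the data at the cost of an iterated logarithm. Theorem 3 shows that, for each bound on the oscillation of the mean curvature, no estimator can improve on the first three terms of (2) at the best radius by more than a constant.

As in [13], the point $O$ lies on the surface and the input comes from one sheet around it. Our estimator needs $\kappa,R,\rho,\sigma,\tau$ and the evenness constant of the sample. It is defined by an optimization over surfaces, for which we give no efficient algorithm.

### 1.1. Related Work

Kaslovsky and Meyer [9] give a nonasymptotic analysis of plane fitting under Gaussian noise. Fitting polynomials reduces the curvature term when the surface has more derivatives; see Cazals and Pouget [3] and Aamari and Levrard [1]. The upper bound of [1] contains the noise magnitude divided by $r$.

The closest result is that of Puchkin and Spokoiny [16]. They bound the tangential noise separately and use cylindrical neighborhoods, and we adopt both ideas. Their error is essentially $\kappa r$ plus the second term of (2), with $\sigma$ an almost sure bound on the noise. They need a Lipschitz sampling density and noise that shrinks with the sample size.

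More is possible when the form of the noise is known. Aizenbud and Sober [2] obtain consistency for uniform samples from a tube. Chen, Li and Yao [4] obtain a limiting error $O(\sigma^2)$ for uniform samples of a $C^6$ manifold with isotropic Gaussian noise. The papers [1, 2, 4, 9, 16] allow any codimension, which we do not. None of them bounds the error by the oscillation of the mean curvature.

Mean curvature does appear in small-radius expansions of estimators on smooth surfaces, as in Lejemble et al. [10]. In regression, Doumèche [6] studies the gain from a known linear differential equation that holds approximately. In our problem the equation is nonlinear and the coordinate frame is the unknown.

Several of our tools are borrowed. Minimizing roughness under constraints on the residuals goes back to Nemirovski [14] and to Davies and Kovac [5]. Trimming, and comparing two trimmed samples on their intersection, come from robust mean estimation [12, 17]. The choice of radius follows the principle of Lepski [11]. The example in Section 4.3 is a law with additive noise along two different directions. Zhang and Hyvärinen [19] studied such laws for noise of full support; our example has bounded noise.

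### 1.2. Paper Overview

Section 2 defines the estimator and proves (2) with $\kappa$ in place of $h_r$. Section 3 brings in the mean curvature and selects the neighborhood size. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Normal Estimation under Bounded Curvature

We first describe which surfaces are compatible with the data, and show that they all have nearly the same normal. Normals are undirected throughout.

### 2.1. Modeling

Let $d\ge1$, let $O$ be the origin of $\mathbb R^{d+1}$, and fix $\kappa,R>0$ with $\kappa R\le1/100$. Write $B(y,t)$ for a closed disk in the hyperplane under discussion, and $B_t=B(0,t)$.

A *patch* $S=(u,g)$ consists of a unit vector $u$ and a function $g$ on $B_R\subset u^\perp$ such that $g(0)=0$, $\nabla g(0)=0$ and $\nabla g$ is $\kappa$-Lipschitz. It represents the surface of points $q(x)=x+g(x)u$. Note that $|\nabla g|\le1/100$ and $|q(x)|\le1.01|x|$.

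The mean curvature is defined almost everywhere by

$$H_g=\tfrac1d\operatorname{div}\Phi(\nabla g),\qquad \Phi(\xi)=\xi/\sqrt{1+|\xi|^2},$$

and $|H_g|\le\kappa$. With $\operatorname{osc}$ denoting essential supremum minus essential infimum, let

$$h_r(S)=\sup_{0<s\le R}\ \min(1,r/s)\ \operatorname{osc}_{B_s}H_g .$$

This is nondecreasing in $r$, and $h_r(S)\le\operatorname{osc}_{B_R}H_g\le2\kappa$.

The data come from an unknown patch $S=(u,g)$. Extending $g$ by zero, we write them as

$$p_i=x_i+\zeta_i+(g(x_i)+n_i)u,\qquad 1\le i\le m,$$

where $x_i,\zeta_i\in u^\perp$ and the triples $(x_i,\zeta_i,n_i)$ are independent. We make two assumptions, with $0\le\tau\le\sigma$.

* **Even sampling.** Let $\mu(B)=\sum_i\mathbb P(x_i\in B)$. Every disk $B$ of radius $t\ge\rho^{-1/d}$ has $\mu(B)\le\Lambda\rho t^d$. If also $B\subset B_R$, then $\mu(B)\ge\rho t^d$.
* **Centered noise.** Given $x_i$, the vector $\zeta_i$ has mean zero and $\mathbb E|\zeta_i|^{d+1}\le\tau^{d+1}$. Given $x_i$ with $|x_i|\le R$, the number $n_i$ has mean zero and variance at most $\sigma^2$.

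The $x_i$ may be fixed or random. The noise law may change from point to point, and $\zeta_i$ may depend on $n_i$. Conditioning on the $x_i$ in the model of [13] gives the case $\tau=0$, up to a constant factor in $\rho$.

For $0<\epsilon<1$ put

$$L=1+\log\frac1\epsilon,\qquad r_{\min}=C_0\big(\sigma+(L/\rho)^{1/d}\big),\qquad V(r)=\sigma\sqrt{\frac L{\rho r^{d+2}}}+\frac{\sigma\tau}{r^2}.$$

We call $r$ *admissible* if $r_{\min}\le r\le R/8$. In that case $\sigma/r\le1/C_0$ and $V(r)\le2/C_0$.

All constants depend only on $d$ and $\Lambda$, and $C,c>0$ may change from line to line. The large constant $C_0\ge1$ is chosen last. Until it is fixed in Section 3.3, no other constant depends on it. We also fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in the open unit ball and equal to $1$ on the ball of radius $1/2$.

### 2.2. Trimmed Fitting Method

For a patch $S'=(u',f)$, let $\Pi'$ be the orthogonal projection onto $u'^\perp$. The *residual* of a point $p$ with $|\Pi'p|\le R$ is

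$$z'(p)=u'\cdot p-f(\Pi'p).$$

Write $X_i'=\Pi'p_i$ and $z_i'=z'(p_i)$. Unprimed symbols refer to the true patch, so that $X_i=x_i+\zeta_i$.

A *test function* is a smooth $\varphi$ compactly supported in the open unit disk of $u'^\perp$. Its norm is $\|\varphi\|=\|\nabla^{d+1}\varphi\|_{L^2}$. Integrating once in each coordinate gives

$$\sup|\varphi|+\sup|\nabla\varphi|\le C\|\varphi\|.\tag{3}$$

Fix an admissible $r$ and write $V=V(r)$. The *tested radii* are the numbers $s=2^\nu r\le R/4$ with $\nu=0,1,\dots$. With each of them we associate $k=\rho s^d$ and $\ell=(\nu+1)L$. Since $\nu+1\le2^{\nu d}$,

$$\ell\le k,\qquad \sigma\sqrt{\ell/k}+\sigma\tau/s\le rV.\tag{4}$$

Let $A$ be the constant fixed in Section 2.4. We say that $S'$ *fits at radius $r$* if, for every tested $s$, there is a set $D'$ of discarded indices such that, with $I'=\{i\notin D':|X_i'|<2s\}$,

$$|D'|\le A\big(\ell+k(\tau/s)^{d+1}\big),\qquad \sum_{i\in I'}z_i'^2\le Ak\sigma^2,\tag{5}$$

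$$\Big|\sum_{i\in I'}\varphi(X_i'/s)\,z_i'\Big|\le Ak\,rV\,\|\varphi\|\quad\text{for every test function }\varphi.\tag{6}$$

**The estimate $\hat u_r$ is the normal at $O$ of a patch that minimizes $h_r$ among the patches that fit at radius $r$.** If no patch fits, the estimate is arbitrary.

The patches form a compact set under $C^1$ convergence, fitting is a closed condition on the pair of patch and cloud, and $h_r$ is lower semicontinuous. Hence a minimizer exists whenever some patch fits, and it can be chosen measurably.

### 2.3. Comparison of Two Fits

Let $K\ge2$ be a constant depending only on $d$, to be fixed in Section 3.2. Put

$$Q=4^{2d+1},\qquad r_0=C_0\big(\tau+(L/\rho)^{1/d}\big)\le r,\qquad t_j=\frac{2^{-j}r+(j+1)r_0}{100K}\quad(j\ge0).$$

For $C_0\ge800K$ we have

$$t_j\ge8\max(\tau,\rho^{-1/d}),\qquad \rho t_j^d\ge\Big(\frac{C_0}{100K}\Big)^d(j+1)(L+\rho\tau^d).\tag{7}$$

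A *cell of level $j$* is a disk of radius $t_j$ contained in $B_{\min(2^jr,R/8)}\subset u^\perp$. An index is *quiet* if $|\zeta_i|\le2\tau$ and $|n_i|\le2\sigma$. With $c_1=8^{-d}/4$, call the cloud *good* if the following hold.

* **(G1)** The true patch fits at radius $r$, and for every tested $s$ at most $Ak$ indices have $|X_i|<2s$.
* **(G2)** For every cell $B(y,t_j)$, at least $c_1\rho t_j^d$ quiet indices have $|x_i-y|\le t_j/4$.

Suppose that the cloud is good and that $S'=(u',f)$ fits at radius $r$. Replacing $(u',f)$ by $(-u',-f)$ if necessary, we may assume that the angle $\theta$ between $u$ and $u'$ is at most $\pi/2$. Let $w(x)=z'(q(x))$ for $x\in B_{R/2}$. We show that

$$\text{every cell of level $j$ contains a point $x$ with }\ |w(x)|\le CQ^j(rV+\theta\sigma).\tag{8}$$

The argument is deterministic, so it applies to all fitting patches at once.

First, if $x\in B_{R/2}$, $p=q(x)+\lambda u$ and $|\Pi'p|\le R$, then

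$$|z'(p)-w(x)-\lambda|\le|\lambda|\big(1-\cos\theta+\tfrac1{100}\sin\theta\big)\le\theta|\lambda|.\tag{9}$$

Now take a cell $B(y,t)$ of level $j$, and let $s$ be the largest tested radius not exceeding $2^jr$. The cell lies in $B_s$, and $1\le s/t\le100K4^j$. Let $D,I$ and $D',I'$ be the index sets of the two patches at this $s$, and put $J=I\cap I'$. By (G1), $|J|\le Ak$. Define the weights

$$\psi_i=\chi\big((X_i-y)/t\big),\qquad \psi_i'=\chi\big((X_i'-y)/t\big).$$

The restriction of $\xi\mapsto\chi((s\xi-y)/t)$ to either hyperplane is a test function of norm at most $C(s/t)^{d+1}$. By (6),

$$\Big|\sum_I\psi_iz_i\Big|+\Big|\sum_{I'}\psi_i'z_i'\Big|\le Ck(s/t)^{d+1}rV.\tag{10}$$

*Restricting the sums to $J$.* An index in $I\setminus J$ with $\psi_i\ne0$ either lies in $D'$, or has $|X_i|\le s$ and $|X_i'|\ge2s$. By the Cauchy–Schwarz inequality, (4) and (5), the indices of the first kind contribute at most $(|D'|Ak\sigma^2)^{1/2}\le Ck\,rV$. For the second kind,

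$$2s\le|X_i'|\le1.01s+\theta|z_i|,$$

so $|z_i|\le2\theta z_i^2/s$. These indices contribute at most $2\theta Ak\sigma^2/s\le Ck\theta\sigma$. The same bounds hold with the two patches exchanged.

*Changing the weights.* We have $|\psi_i-\psi_i'|\le C\theta|p_i|/t$, and $|p_i|\le3s+|z_i'|$ on $J$. Therefore

$$\sum_J|\psi_i-\psi_i'|\,|z_i'|\le\frac{C\theta}{t}(sk\sigma+k\sigma^2)\le Ck(s/t)\theta\sigma .$$

*Subtracting.* By (9), $\sum_J|z_i'-z_i-w(X_i)|\le\theta\sum_J|z_i|\le Ak\theta\sigma$. Combining these estimates with (10), we get

$$\Big|\sum_J\psi_i\,w(X_i)\Big|\le Ck(s/t)^{d+1}(rV+\theta\sigma).\tag{11}$$

Each quiet index supplied by (G2) has $|X_i-y|\le t/4+2\tau\le t/2$ and $|p_i|\le1.01s+4\sigma<2s$. It thus has weight $1$, and it belongs to $J$ unless it is discarded. By (5) and (7), for large $C_0$,

$$|D|+|D'|\le2A(j+1)(L+\rho\tau^d)\le c_1\rho t^d/2 .$$

Hence $\sum_J\psi_i\ge c_1\rho t^d/2$. Dividing (11) by this sum bounds a weighted average of $w$ over the cell by $C(s/t)^{2d+1}(rV+\theta\sigma)$. The continuous function $w$ takes this average value somewhere in the cell, which proves (8).

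### 2.4. Estimating the Residual Sums

We now show that the cloud is good with probability at least $1-\epsilon$.

We use Bernstein's inequality in a separable Hilbert space [15]. For independent centered $Y_i$ with $\|Y_i\|\le b$ and $\sum\mathbb E\|Y_i\|^2\le v$, it states that

$$\mathbb P\big(\|\textstyle\sum Y_i\|\ge t\big)\le2\exp\big(-t^2/(2v+2bt/3)\big).$$

Without the centering assumption it follows that, with probability at least $1-2e^{-5\ell}$,

$$\Big\|\sum Y_i\Big\|\le\Big\|\sum\mathbb EY_i\Big\|+C(\sqrt{v\ell}+b\ell).\tag{12}$$

For real $Y_i\in[0,b]$ we may take $v=b\sum\mathbb EY_i$, and the right side is at most $C(\sum\mathbb EY_i+b\ell)$.

Fix a tested radius $s$. Call an index *stray* if $|X_i|<2s$ and $|\zeta_i|>s$. A stray index with $|x_i|>2^as$, $a\ge2$, has $|\zeta_i|>2^{a-1}s$. By Markov's inequality on dyadic shells, the expected number of stray indices is at most

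$$C\sum_{a\ge0}k2^{ad}\Big(\frac{\tau}{2^as}\Big)^{d+1}\le Ck(\tau/s)^{d+1}.$$

Every other index with $|X_i|<2s$ has $|x_i|\le3s$. So the expected number of indices with $|X_i|<2s$ is at most $Ck$, and (12) gives the count in (G1). If $\sigma=0$, the residuals of these points vanish and the true patch fits. Assume from now on that $\sigma>0$.

Let $\tilde z_i=n_i+g(x_i)-g(X_i)$ if $|x_i|\le3s$ and $|\zeta_i|\le s$, and let $\tilde z_i=0$ otherwise. Since $|\tilde z_i|\le|n_i|+|\zeta_i|$, its conditional second moment is at most $4\sigma^2$, and $\sum\mathbb E\tilde z_i^2\le Ck\sigma^2$. Put

$$b=\sigma\sqrt{k/\ell},\qquad Z_i=\tilde z_i\,\mathbf 1\{|\tilde z_i|\le b\}.$$

Let $D$ consist of the stray indices and those with $|\tilde z_i|>b$. Then $\mathbb E|D|\le C(\ell+k(\tau/s)^{d+1})$, and

$$\sum_Iz_i^2\le\sum_iZ_i^2,\qquad \sum_I\varphi(X_i/s)z_i=\sum_i\varphi(X_i/s)Z_i.$$

Applying (12) to $|D|$ and to $\sum Z_i^2$ gives (5) for large $A$, because $b^2\ell=k\sigma^2$.

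For (6), let $Y_i$ be the functional $\varphi\mapsto\varphi(X_i/s)Z_i$, an element of the Hilbert space dual to the test functions. By (3), $\|Y_i\|\le C|Z_i|$. The deviation term in (12) is therefore at most $C\sigma\sqrt{k\ell}\le Ck\,rV$.

To bound the mean, let $\|\varphi\|\le1$ and condition on $x_i$ with $|x_i|\le3s$. Replacing $Z_i$ by $\tilde z_i$ changes $\mathbb E[\varphi(X_i/s)Z_i]$ by at most $C\sigma^2/b$. Replacing $\varphi(X_i/s)$ by $\varphi(x_i/s)$ then changes it by at most $C\,\mathbb E|\zeta_i||\tilde z_i|/s\le C\sigma\tau/s$.

It remains to bound $\mathbb E\tilde z_i$. The variable $\bar z_i=n_i-\nabla g(x_i)\cdot\zeta_i$ is centered, and $|\tilde z_i-\bar z_i|\le\kappa|\zeta_i|^2/2$ when $|\zeta_i|\le s$. Thus

$$|\mathbb E\tilde z_i|\le\kappa\tau^2/2+\mathbb E\big[|\bar z_i|\mathbf 1\{|\zeta_i|>s\}\big]\le\kappa\tau^2/2+\mathbb E|\bar z_i||\zeta_i|/s\le C\sigma\tau/s.$$

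Summing over $i$ and using (4), we obtain $\|\sum\mathbb EY_i\|\le Ck\,rV$. This proves (6) for large $A$, and we fix $A$ accordingly.

We used (12) four times for each tested radius. So (G1) fails with probability at most $\sum_{\nu\ge0}8e^{-5(\nu+1)L}\le\epsilon/2$.

For (G2), choose a maximal $(t_j/8)$-separated set among the centers of the cells of level $j$. It has at most $(CK4^j)^d$ elements. It suffices to find $c_1\rho t_j^d$ quiet indices with $x_i$ within $t_j/8$ of each element. Given $x_i\in B_R$, an index is quiet with probability at least $1/2$, so the expected number is at least $2c_1\rho t_j^d$. By the Chernoff bound, (G2) fails with probability at most

$$\sum_{j\ge0}(CK4^j)^d\exp(-c_1\rho t_j^d/4).$$

By (7), this is at most $\epsilon/2$ for large $C_0$.

### 2.5. A First Error Bound

Let the cloud be good, and let $S'$ fit at radius $r$ with $\theta>0$. Apply (8) to the cell of level $0$ centered at $(r/2)\Pi u'/|\Pi u'|$. Its radius is at most $r/100$, so on this cell

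$$u'\cdot x\ge0.49\,r\sin\theta\ge r\theta/4,\qquad |w(x)-u'\cdot x|\le|g(x)|+|f(\Pi'q(x))|\le\kappa r^2/3.$$

Hence $\theta\le\frac43\kappa r+CV+C\theta\sigma/r$. For large $C_0$ the last term is at most $\theta/2$, and we conclude that

$$\theta\le3\kappa r+CV(r).\tag{13}$$

This already improves the second and third terms of (1). The bias caused by a tilted frame is proportional to the tilt, an effect also exploited in [2], and so it can be absorbed.

Since $\kappa r\le1/800$ and $V\le2/C_0$, we may also assume from now on that $\theta\le1/100$.

## 3. Normal Estimation Using the Mean Curvature

In (13) we used only that each patch is close to its tangent plane. We now use the elliptic equation satisfied by the difference of the two patches. We continue to assume that the cloud is good and that $S'$ fits at radius $r$.

### 3.1. Modeling the Difference of Two Patches

The map $T(\xi)=\Pi(\xi+f(\xi)u')$ fixes $0$ and differs from a linear isometry $u'^\perp\to u^\perp$ by a map with Lipschitz constant at most $1-\cos\theta+\theta/100<1/100$. It is therefore injective, its image contains $B_{R/2}$, and $|T^{-1}x|\le2|x|$.

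So over $B_{R/2}\subset u^\perp$, the patch $S'$ is the graph of a function $\tilde f$. This function has slope at most $1/10$ and a $C\kappa$-Lipschitz gradient. Mean curvature does not depend on the frame, so $H_{\tilde f}\circ T=H_f$ almost everywhere.

Let $v=g-\tilde f$. Then $v(0)=0$ and $|\nabla v(0)|=\tan\theta$. Taking $\lambda=-v(x)$ in (9) shows that $|v|\le2|w|$. Thus (8) holds with $v$ in place of $w$.

Subtracting the two mean curvatures gives

$$\operatorname{div}(M\nabla v)=F,\qquad M=\int_0^1\nabla\Phi(\nabla\tilde f+\lambda\nabla v)\,d\lambda,\qquad F=d\,(H_g-H_{\tilde f}).$$

The matrix $M$ is symmetric, has eigenvalues in $[1/2,1]$, and is $(C/R)$-Lipschitz with $C$ depending only on $d$. With $\bar h=h_r(S)+h_r(S')$, the definition of $h_r$ gives

$$\operatorname{osc}_{B_b}F\le d\,2^{j+1}\bar h\qquad\text{for }b\le\min(2^jr,R/2),\ j\ge0.\tag{14}$$

### 3.2. Elliptic Analysis

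We use the interior gradient estimate [7, Theorem 8.32]. Suppose that $v\in C^{1,1/2}$ solves $\operatorname{div}(M\nabla v)=F$ weakly in the unit ball, with $F$ bounded and $M$ uniformly elliptic and $\frac12$-Hölder. Then $|\nabla v|\le C(\sup|v|+\|F\|_\infty)$ on the ball of radius $1/2$. The constant depends only on $d$, the ellipticity and the Hölder norm of $M$.

Let $B=B(y,b)\subset B_{R/2}$. After scaling, this estimate applies to our $v$ on $B$ with a constant depending only on $d$. To remove the constant part of $F$, let $\psi$ be the multiple of $\chi((\cdot-y)/b)$ with integral one over $u^\perp$. Then

$$\Big|\int F\psi\Big|=\Big|\int v\operatorname{div}(M\nabla\psi)\Big|\le Cb^{-2}\sup_B|v|,$$

so $\|F\|_{L^\infty(B)}\le\operatorname{osc}_BF+Cb^{-2}\sup_B|v|$. It follows that, for some $C_1\ge1$ depending only on $d$,

$$\sup_{B(y,b/2)}|\nabla v|\le C_1\Big(b^{-1}\sup_B|v|+b\operatorname{osc}_BF\Big).\tag{15}$$

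We fix $K=2QC_1$.

We next pass from the isolated points in (8) to whole disks. Put

$$b_j=K(t_0+\dots+t_{j-1}),\qquad W_j=\sup_{B_{b_j}}|v|,\qquad j_*=\big\lfloor\sqrt{R/r_0}\big\rfloor\ge2.$$

For $1\le j\le j_*$ we have

$$b_j\le(2r+j^2r_0)/100\le\min(2^{j-1}r,\ R/8).$$

Let $1\le j<j_*$ and $y\in B_{b_j}$. Then $B(y,Kt_j)\subset B_{b_{j+1}}$, so $B(y,t_j)$ is a cell of level $j$. By (8),

$$|v(y)|\le CQ^j(rV+\theta\sigma)+t_j\sup_{B(y,t_j)}|\nabla v|.$$

We bound the gradient by (15) with $b=Kt_j\le2^jr$, and the oscillation by (14). Since $Q\ge8$, this yields

$$W_j\le\frac{W_{j+1}}{2Q}+CQ^j\big(rV+\theta\sigma+\bar hr^2\big).$$

The contraction outweighs the growth of the last term, and iteration gives

$$W_1\le C\big(rV+\theta\sigma+\bar hr^2\big)+(2Q)^{1-j_*}W_{j_*}.$$

By Taylor's theorem and (13),

$$W_{j_*}\le b_{j_*}\tan\theta+C\kappa b_{j_*}^2\le C4^{j_*}r(\kappa r+V).$$

As $2Q\ge128$, we arrive at

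$$W_1\le C\Big(rV+\theta\sigma+\bar hr^2+\kappa r^2e^{-\sqrt{R/r_0}}\Big).\tag{16}$$

### 3.3. Error Bound for the Normal

Apply (15) once more, on $B_{b_1}$, where $r/100\le b_1\le r/50$. Together with (14) and (16), it gives

$$\theta\le|\nabla v(0)|\le C\Big(\bar hr+V+\kappa re^{-\sqrt{R/r_0}}\Big)+C\theta\sigma/r .$$

We now fix $C_0$ so that the last term is at most $\theta/2$ and all the earlier requirements hold. Since $r_0\le2C_0\max(\tau,(L/\rho)^{1/d})$,

$$e^{-\sqrt{R/r_0}}\le C\frac{\tau^2}{R^2}+\eta,\qquad \eta=\exp\Big(-(2C_0)^{-1/2}(\rho R^d/L)^{1/(2d)}\Big).$$

Also $\kappa r\tau^2/R^2\le V$. Finally, the true patch fits, so the minimizing patch has $h_r(S')\le h_r(S)$. We have proved our main result.

**Theorem 1.** *Assume the model of Section 2.1, and let $r_{\min}\le r\le R/8$. With probability at least $1-\epsilon$, the true patch $S$ fits at radius $r$, and every patch $S'=(u',f)$ that fits at radius $r$ satisfies*

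$$\angle(u',u)\le C\big((h_r(S)+h_r(S'))\,r+V(r)+\kappa r\eta\big).\tag{17}$$

*On the same event,*

$$\angle(\hat u_r,u)\le C\Big(h_r(S)\,r+\sigma\sqrt{\frac{L}{\rho r^{d+2}}}+\frac{\sigma\tau}{r^2}+\kappa r\eta\Big).$$

*The constants depend only on $d$ and $\Lambda$.*

A few special cases show what has been gained. In them we keep $\epsilon$ and $0<\sigma\le R/(16C_0)$ fixed.

* Let $\tau=0$, and use only $h_r\le2\kappa$. With $r=r_{\min}$, the bound tends to at most $C\kappa\sigma$ as $\rho\to\infty$. The best limit of (1) is of order $(\kappa\sigma)^{2/3}$.
* Let $\tau=0$, and let the mean curvature be constant. With $r=R/8$, the bound is $C\sigma\sqrt{L/(\rho R^{d+2})}$ for large $\rho$. This is the rate for fitting a plane, although for $d\ge2$ these patches form an infinite-dimensional family.
* For every $C^2$ patch, $h_r\to0$ as $r\to0$, so the first term is $o(r)$. If $H_g$ is $\lambda$-Lipschitz, that term is at most $2\lambda r^2$.

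### 3.4. Choosing the Neighborhood Size

The best radius depends on the unknown function $r\mapsto h_r(S)$. The following procedure does not use it.

> **Algorithm 1.** Normal estimation with a data-driven radius
>
> 1. Replace $\epsilon$ by $\epsilon/\lceil\log_2(2+\rho^{1/d}R)\rceil$ in the definitions of $L$, $r_{\min}$, $V$ and $\eta$.
> 2. Let $\mathcal R$ be the set of radii $2^ar_{\min}\le R/8$, $a=0,1,\dots$.
> 3. Let $\mathcal F$ be the set of patches that fit at every radius in $\mathcal R$.
> 4. Choose $(\hat S,\hat r)\in\mathcal F\times\mathcal R$ minimizing $\hat r\,h_{\hat r}(\hat S)+V(\hat r)$.
> 5. Return the normal $\hat u$ of $\hat S$, or any unit vector if no such pair exists.

Suppose that $\mathcal R$ is not empty. It has at most $\log_2(\rho^{1/d}R)$ elements. So with probability at least $1-\epsilon$, the conclusion of Theorem 1 holds for all of them, and in particular $S\in\mathcal F$.

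Let $U$ be the minimum of $rh_r(S)+V(r)$ over $\mathcal R$, attained at $r^\circ$. Then $\hat rh_{\hat r}(\hat S)+V(\hat r)\le U$. At $r=\min(\hat r,r^\circ)$, the monotonicity of $h_r$ shows that $rh_r(S)$, $rh_r(\hat S)$ and $V(r)$ are all at most $U$. By (17), the error is at most $C(U+\kappa R\eta)$. Rounding an admissible radius down to $\mathcal R$ costs only a constant factor, so we obtain the following.

**Theorem 2.** *Assume the model of Section 2.1. Let $L,r_{\min},V,\eta$ be as in step 1, and suppose that $r_{\min}\le R/8$. With probability at least $1-\epsilon$, the output of Algorithm 1 satisfies*

$$\angle(\hat u,u)\le C\inf_{r_{\min}\le r\le R/8}\big(h_r(S)\,r+V(r)\big)+C\kappa R\eta .$$

## 4. Lower Bounds

We return to $L=1+\log(1/\epsilon)$, and assume that $\Lambda\ge8$, $\epsilon\le1/8$ and $r_{\min}\le R/8$. For $0\le h\le\kappa$, let $\mathcal P(h)$ be the class of models of Section 2.1 with $\operatorname{osc}_{B_R}H_g\le h$. On this class Theorem 1 gives the error $C(\mathcal E(h)+\kappa R\eta)$, where

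$$\mathcal E(h)=\min_{r_{\min}\le r\le R/8}\big(hr+V(r)\big).$$

For $h>0$, the two terms of $V(r)$ equal $hr$ at the radii

$$r_1=\big(\sigma^2L/(h^2\rho)\big)^{1/(d+4)},\qquad r_2=(\sigma\tau/h)^{1/3},$$

respectively. Take $r=\min(R/8,\max(r_{\min},r_1,r_2))$, or $r=R/8$ if $h=0$. This shows that $\mathcal E(h)\le C\max_i\mathcal E_i$, where

$$\mathcal E_1=h\Big(\frac L\rho\Big)^{1/d},\qquad \mathcal E_2=\frac{\sigma\tau}{R^2},\qquad \mathcal E_3=\sigma\sqrt{\frac L{\rho R^{d+2}}},$$

$$\mathcal E_4=\Big(\frac{h^{d+2}\sigma^2L}\rho\Big)^{1/(d+4)},\qquad \mathcal E_5=h\sigma,\qquad \mathcal E_6=(h^2\sigma\tau)^{1/3}.$$

We show that each nonzero $\mathcal E_i$ is unavoidable.

### 4.1. Modeling

We use pairs of models with the same $m$. Suppose that their normals are $2\theta$ apart, and that the laws $P_0,P_1$ of the clouds satisfy

$$P_0(\Omega)+P_1(\Omega^c)\ge\tfrac12e^{-L/10}\quad\text{for every event }\Omega.\tag{18}$$

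Then any estimator errs by at least $\theta$, in one of the two models, with probability at least $\frac14e^{-L/10}>\epsilon$. By the Bretagnolle–Huber inequality [18, Lemma 2.6], the left side of (18) is at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the Kullback–Leibler divergence. So $\mathrm{KL}\le L/10$ suffices.

Write $\mathbb R^{d+1}=\mathbb R^d\times\mathbb R$, and let $\mathbf e$ be the first basis vector of $\mathbb R^d$. Our clouds consist of $m$ independent copies of

$$p=(\xi,0)+(G(\xi)+N)\,a,\qquad a=(t\mathbf e,1).\tag{19}$$

Here $\xi$ has density $\phi$, the noise $N$ is centered and independent of $\xi$, and $G$ is smooth with $G(0)=0$ and $\nabla G(0)=-\gamma\mathbf e$. The normal at $O$ of the surface $\xi\mapsto(\xi,0)+G(\xi)a$ is parallel to

$$(\vartheta\mathbf e,1),\qquad \vartheta=\gamma/(1-t\gamma).$$

Let $\omega_d$ be the volume of the unit disk, and let $\|N\|_{d+1}=(\mathbb E|N|^{d+1})^{1/(d+1)}$. For a small constant $c_2$, the model (19) belongs to $\mathcal P(h)$ if

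* **(a)** $0\le t\le c_2$, $|\nabla G|\le c_2$ and $\|\nabla^2G\|\le c_2h$;
* **(b)** $\|N\|_{d+1}\le\sigma/2$ and $|t-\vartheta|\,\sigma\le\tau$;
* **(c)** $m\omega_d\phi\le3\rho$ everywhere, and $m\omega_d\phi\ge1.2\rho$ on $B_{2R}$.

Indeed, by (a) the map $\xi\mapsto x=\Pi((\xi,0)+G(\xi)a)$ differs from an isometry by a $Cc_2$-Lipschitz map. The surface is then a graph over its tangent plane, with Hessian norm at most $Cc_2h\le h/2$. Condition (c) gives even sampling with constant $4$. Condition (b) gives the noise assumptions, because $|a|\le2$ and $|\Pi a|\le|t-\vartheta|$.

Below, $c_3$ is a constant that is sufficiently small in terms of $d$ and $c_2$.

### 4.2. Errors Due to Sampling and Gaussian Noise

Let $X$ be a centered Gaussian vector in $\mathbb R^d$ with covariance $4R^2I$ and density $\phi_0$. Choose $m$ with $2.5\rho\le m\omega_d\phi_0(0)\le3\rho$. This is possible because $\rho R^d\ge8$, and it gives $m\le C\rho R^d$ and (c).

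*The term $\mathcal E_1$.* Take $t=0$, $N=0$ and $\xi=X$. Compare $G=0$ with $G=-\gamma\xi_1\chi(\xi/r)$, where $r=c_3(L/\rho)^{1/d}$ and $\gamma=c_3hr$. Both satisfy (a) and (b). The two clouds coincide if no $\xi_i$ falls in $B_r$, which has probability at least $\exp(-6\rho r^d)\ge e^{-L/10}$. So (18) holds, and the normals are at least $c\mathcal E_1$ apart.

Now let $\sigma>0$. Let $Z$ be a centered Gaussian variable independent of $X$, with $\|Z\|_{d+1}=\sigma/2$ and variance $\sigma_0^2$. The point $p=(X,Z)$ follows (19) with $t=0$ and $G=0$. We call this the *base model*.

The same point follows (19) for every small $t>0$. To see this, put $\xi=X-tZ\mathbf e$ and regress $Z$ on $\xi$:

$$Z=-\beta\xi_1+N,\qquad \beta=\frac{t\sigma_0^2}{4R^2+t^2\sigma_0^2}.$$

The Gaussian variable $N$ is independent of $\xi$, and its variance lies in $[\sigma_0^2/2,\sigma_0^2]$. The density of $\xi$ still satisfies (c).

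*The term $\mathcal E_2$.* Take $t=c_3\tau/\sigma$ and $G=-\beta\xi_1$. Then $\vartheta=t\sigma_0^2/(4R^2)$ lies between $c\mathcal E_2$ and $t$. So (a) and (b) hold, and the law is exactly that of the base model.

*The terms $\mathcal E_3$ and $\mathcal E_4$.* For $t$ chosen below, keep the laws of $\xi$ and $N$, and take

$$G=-\beta\xi_1-(\gamma-\beta)\,\xi_1\,\chi(\xi/r),\qquad \gamma=\frac{t}{1+t^2}.$$

Now $\vartheta=t$, so the noise is parallel to the normal and (b) holds. Since $|\gamma-\beta|\le t$, the divergence from the base model satisfies

$$\mathrm{KL}\le\frac{mt^2\,\mathbb E[\xi_1^2\chi(\xi/r)^2]}{\sigma_0^2}\le\frac{C\rho r^{d+2}t^2}{\sigma^2}.$$

If $\chi$ is replaced by $1$, then $G$ is linear and this bound holds with $R$ in place of $r$. The choice $t=c_3\mathcal E_3$ then gives (a) and $\mathrm{KL}\le L/10$.

If $r_1>R$, then $\mathcal E_4\le\mathcal E_3$. Otherwise take $r=r_1$ and $t=c_3hr_1=c_3\mathcal E_4$. Then $\|\nabla^2G\|\le Ct/r\le c_2h$, so (a) holds, and again $\mathrm{KL}\le L/10$.

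### 4.3. One Distribution with Two Normals

For the last two terms we construct two curved surfaces whose clouds have exactly the same law. Let $0<\vartheta\le t\le c_3$ and $0<r\le R/8$, and put $\delta=t\vartheta$ and $\lambda=1/(4\delta)$. Let $p=(X,Z)$ have density proportional to

$$\Big(\cos\frac{tZ}r+\delta\cos\frac{X_1}r\Big)_+^{\lambda}\qquad\text{on }\ |X|\le4R,\ \ |Z|\le\pi r/t.\tag{20}$$

Ignore for a moment the cutoff $|X|\le4R$. Substitute $X=\xi+tZ\mathbf e$, and let $\alpha(y)=\arg(1+\delta e^{iy})$. Then

$$\cos\frac{tZ}r+\delta\cos\frac{\xi_1+tZ}r=\big|1+\delta e^{i\xi_1/r}\big|\,\cos\Big(\frac{tZ}r+\alpha(\xi_1/r)\Big).$$

Since $|\alpha|<\pi/2$, the range of $Z$ contains exactly one positive arch of this cosine. Hence (20) has the form (19), with

$$G(\xi)=-\frac rt\,\alpha(\xi_1/r),\qquad \phi(\xi)\propto\big|1+\delta e^{i\xi_1/r}\big|^\lambda,$$

and with $N$ independent of $\xi$, of density proportional to $\cos^\lambda(tN/r)$ on $|N|\le\pi r/(2t)$.

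We have $\alpha'(0)=\delta/(1+\delta)$, so $\gamma=\vartheta/(1+\delta)$, and the normal is indeed parallel to $(\vartheta\mathbf e,1)$. Also $|\alpha'|,|\alpha''|\le C\delta$. Moreover, $\cos^\lambda y\le e^{-\lambda y^2/2}$ for $|y|\le\pi/2$, and $\cos^\lambda y\ge1/2$ for $|y|\le\lambda^{-1/2}$. These facts give

$$|\nabla G|\le C\vartheta,\qquad \|\nabla^2G\|\le C\vartheta/r,\qquad \|N\|_{d+1}\le\frac{Cr}{t\sqrt\lambda}\le Cr\sqrt{\vartheta/t}.\tag{21}$$

Finally, $\max\phi/\min\phi=((1+\delta)/(1-\delta))^\lambda\le2$. As before, we can choose $m$ with $2.5\rho\le m\omega_d\max\phi\le3\rho$, and (c) follows.

The cutoff does not affect the points with $|\xi|\le3R$, because $|tZ|\le R/2$. The remaining points have $|\Pi p|>R$, where the model places no condition on heights, and for them we set $\zeta=0$ and $x=\Pi p$. Without the cutoff, the density of $\Pi p$ is the density of $x$ convolved with the law of $N\Pi a$, so it obeys the same upper bound. The reassignment therefore at most doubles the sampling constant, from $4$ to $8$. Given $x$, the law of $\zeta$ is a mixture of the law of $N\Pi a$ and a point mass at zero, so the noise assumption is preserved.

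The density (20) is invariant under $X_1\mapsto-X_1$. The reflected model thus has the same law, while its normal is parallel to $(-\vartheta\mathbf e,1)$. So (18) holds. We set $\vartheta=c_3hr$, which gives (a) by (21). It remains to arrange (b).

*The term $\mathcal E_5$.* Take $r=c_3\sigma$ and $t=\vartheta$. Then (b) follows from (21), and $\vartheta=c_3^2\mathcal E_5$. On the patch, the noise in this example is bounded, symmetric, independent of position and parallel to the normal at $O$, as in [13].

*The term $\mathcal E_6$.* If $r_2>R$, then $\mathcal E_6\le\mathcal E_2$. If $\tau<h\sigma^2$, then $\mathcal E_6\le\mathcal E_5$. Otherwise take $r=c_3r_2$ and $t=c_3\tau/\sigma$. Then

$$\vartheta/t=c_3(h\sigma^2/\tau)^{2/3}\le1,\qquad r^2\vartheta/t=c_3^3\sigma^2.$$

So (b) holds, and $\vartheta=c_3^2\mathcal E_6$.

### 4.4. Error Bound for Arbitrary Estimators

All six terms are now accounted for. Choosing the largest of them gives the following.

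**Theorem 3.** *Let $\Lambda\ge8$, $\epsilon\le1/8$, $r_{\min}\le R/8$ and $0\le h\le\kappa$. For every estimator $\tilde u$ there is a model in $\mathcal P(h)$, with independent and identically distributed points, in which*

$$\mathbb P\big(\angle(\tilde u,u)\ge c\,\mathcal E(h)\big)>\epsilon .$$

By Theorems 1 and 3, the smallest error that can be guaranteed on $\mathcal P(h)$ with probability $1-\epsilon$ lies between $c\,\mathcal E(h)$ and $C(\mathcal E(h)+\kappa R\eta)$. If either $\sigma/R$ or $hR$ is at least a fixed negative power of $\rho R^d/L$, the remainder is dominated by $\mathcal E_3$ or $\mathcal E_1$. The two bounds then agree up to a constant, which also depends on that power.

## 5. Conclusions

For evenly sampled hypersurfaces of bounded curvature with small centered noise, we have determined the best accuracy for the normal at a point in terms of the oscillation of the mean curvature, up to constants and the remainder $\kappa R\eta$. For noise of unknown law parallel to that normal, the worst-case error for very dense random clouds is of order $h\sigma$ when the oscillation is at most $h\le\kappa$. Two questions remain open: the exact size of the remainder for nearly noise-free data, and whether these bounds can be attained at a computational cost close to that of plane fitting.
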